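# On the SDE and Scaling Rule for Adam on Nonsmooth Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The square root scaling rule for Adam rests on an SDE approximation that has been proved for smooth losses and smooth test functions. Yet the rule is applied to networks with ReLUs, pooling and routing, and it is judged by test accuracy. On such networks the diffusion coefficient of the SDE is both discontinuous and degenerate. This paper proves that the Adam SDE is well posed for every piecewise smooth network and almost every initial state. Under a non-explosion condition, Adam converges to it in probability at a polynomial rate whose exponent does not depend on the network. If the initial state has a density, the SDE approximation and the scaling rule hold in total variation, and hence for every bounded statistic of the trained model. Momentum is essential: for RMSprop the rule fails on a two-parameter ReLU loss, however small the learning rate.

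## 1 Introduction

Training with a larger batch requires new hyperparameters. Malladi et al. (2022) showed how to choose them for RMSprop and Adam. They approximated each algorithm by a stochastic differential equation (SDE) and observed that a *square root scaling rule* leaves the SDE unchanged.

Their theorems concern smooth losses, smooth noise covariances and smooth test functions. Their experiments include the accuracy of ReLU networks, for which all three assumptions fail. On a finite dataset, the gradient and its covariance jump whenever a neuron switches on an example. The covariance is also singular, since its rank is at most the number of examples. SDEs with discontinuous diffusion can have several solutions in law even when the noise is nondegenerate (Nadirashvili, 1997). It is therefore unclear whether the Adam SDE of a ReLU network defines a process, and whether different batch sizes converge to the same one.

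We show that RMSprop and Adam, which obey parallel theorems in the smooth case, behave differently here. Our contributions are as follows.

1. We prove that the Adam SDE has a unique strong solution from almost every initial state on every piecewise smooth network (Theorem 4.2). No nondegeneracy of the noise is assumed.
2. We prove that Adam converges to the SDE in total variation when the initial state has a density (Theorem 4.3). We also couple the parameter paths within $O_P(\eta)$ for Gaussian noise and $O_P(\eta^{1/2})$ for general noise, however many kinks are crossed (Theorem 4.4).
3. We give a necessary and sufficient condition on the data stream for the scaling rule to hold on all such networks (Theorem 5.2). It needs no independence, and it holds in the regime of Malladi et al.
4. We construct a ReLU loss on which the scaling rule for RMSprop fails, and on which no SDE built from the loss and the noise covariance is valid at all batch sizes (Theorem 6.1).

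## 2 Preliminaries

Operations on vectors are coordinate-wise, and $|A|$ is the Lebesgue measure of a set $A$. All limits are along a sequence of learning rates $\eta\to0$. We write $h=\eta^2$ and $t_k=kh$.

**Definition 2.1.** Adam (Kingma and Ba, 2015), with decoupled weight decay $\lambda$ and initial step count $k_0$, is
$$m_{k+1}=\beta_1m_k+(1-\beta_1)g_k,\qquad v_{k+1}=\beta_2v_k+(1-\beta_2)g_k^2,$$
$$\theta_{k+1}=(1-\eta\lambda)\theta_k-\eta\,\frac{m_{k+1}/(1-\beta_1^{k_0+k+1})}{\sqrt{v_{k+1}/(1-\beta_2^{k_0+k+1})}+\epsilon}.$$
Its *state* is $x_k=(\theta_k,m_k,u_k)\in\mathcal X=\mathbb R^d\times\mathbb R^d\times(0,\infty)^d$, where $u_k=\eta^2v_k$.

Following Malladi et al., we fix $c_i=(1-\beta_i)/\eta^2>0$ and $\epsilon_0=\epsilon\eta\ge0$, and take $k_0=\lceil t_0/\eta^2\rceil$ for a fixed $t_0>0$. We also fix $\lambda_0=\lambda/\eta\ge0$.

### 2.1 Piecewise Smooth Networks

Let $G(\theta)\in\mathbb R^{d\times n}$ have as its $i$-th column the output of backpropagation on example $i$. The columns need not be gradients of continuous functions.

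**Definition 2.2.** A locally bounded Borel map $G$ on $\mathbb R^d$ is *piecewise smooth* if there are closed sets $S_0\subset S$ such that:

1. $G$ is $C^2$ outside $S$, and $S_0$ has zero $(d-1)$-dimensional Hausdorff measure.
2. Each point of $S\setminus S_0$ has a *chart*. This is an open neighborhood $U$ disjoint from $S_0$, with $C^2$ maps $\phi,G^+,G^-$ on $U$, such that $\nabla\phi\neq0$, $S\cap U=\{\phi=0\}$, and $G=G^\pm$ on $\{\pm\phi>0\}$.

We call $S$ the *kink set*. It is Lebesgue null.

**Proposition 2.3.** Suppose $G$ is computed by a finite decision tree whose nodes test the signs of real-analytic functions on $\mathbb R^d$ and whose leaves return real-analytic functions on $\mathbb R^d$. Then $G$ is piecewise smooth.

*Proof.* Let $S$ be the zero set of the product of the tests that are not identically zero. By Łojasiewicz's stratification theorem (see Bierstone and Milman, 1988), $S$ has a locally finite partition into analytic submanifolds of dimension at most $d-1$, the frontier of each being a union of strata of lower dimension. Let $S_0$ be the union of the strata of dimension at most $d-2$. Any other point of $S$ has a neighborhood that $S$ cuts, as a hypersurface, into two connected parts. On each part all signs are constant, so $G$ equals one leaf. ∎

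This covers networks made of affine maps, convolutions, softmax attention, analytic activations, normalization with a positive stabilizer, ReLU, max-pooling and top-$k$ routing. Indeed, once the outcomes of earlier comparisons are fixed, every intermediate value is analytic. Batch normalization is covered when its statistics are computed within fixed groups, each counted as one example.

### 2.2 Data Streams

**Definition 2.4.** A *stream* gives, for each $\eta$, weights $w_0,w_1,\ldots\in\mathbb R^n$, and sets $g_k=G(\theta_k)w_k$. With $\Delta_k=hw_k$, its *driver* is
$$Y^h(t)=\sum_{k<\lfloor t/h\rfloor}\Delta_k,\qquad Q^h(t)=\sum_{k<\lfloor t/h\rfloor}\Delta_k\Delta_k^\top .$$
A deterministic stream *converges* if its driver tends locally uniformly to a continuous path $(Y,Q)$.

**Definition 2.5.** A stream is *i.i.d.* if $w_k=p+\sigma z_k$ with $\sigma=\sigma_0/\eta$, where the $z_k$ are i.i.d. with mean zero and covariance $\Gamma$. Here $p$, $\Gamma$ and $\sigma_0>0$ are fixed. The law of $z_k$ may depend on $\eta$, but its fourth moment stays bounded.

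This is the noise-dominated regime of Malladi et al., with mean gradient $\bar g=Gp$ and covariance $\Sigma=G\Gamma G^\top$. It includes their Gaussian oracle on a finite dataset and their noise-amplified (SVAG) minibatches. We need no skewness condition. By Donsker's theorem for triangular arrays and Doob's inequality, the driver of an i.i.d. stream converges in law to
$$Y(t)=pt+\sigma_0\Gamma^{1/2}W(t),\qquad Q(t)=\sigma_0^2\Gamma t, \tag{1}$$
where $W$ is a Wiener process.

### 2.3 Quality of Approximation and the Initial State

We write $d_{\rm TV}(\xi,\xi')$ for the total variation distance between the laws of $\xi$ and $\xi'$. It bounds $|\mathbb Eg(\xi)-\mathbb Eg(\xi')|$ for every measurable $g$ with values in $[0,1]$, such as test accuracy. We write $\xi_\eta=O_P(\varepsilon_\eta)$ if the family $\xi_\eta/\varepsilon_\eta$ is tight.

Like Malladi et al., we start the processes being compared from a common state. We exclude a null set of such states, and this is unavoidable: for the noiseless loss $-|\theta|$, solutions can leave $\theta=m=0$ in either direction. An arbitrarily small random perturbation of the state with a density avoids the null set. The exact initialization $m_0=v_0=0$ is not covered.

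## 3 Related Work

**SDEs and scaling rules.** Li et al. (2019, 2021) developed the weak approximation theory for SGD that Malladi et al. extended. Further models of adaptive methods appear in Compagnoni et al. (2025), Callisti et al. (2025) and Nyström (2026), all under smoothness assumptions. Wang and Aitchison (2024) compare regroupings of a fixed data sequence, as we do, over boundedly many steps of a modified Adam. Dang et al. (2026) derive an SDE rule for Muon and find that it need not perform best at large batch sizes. Our results concern small steps only.

**Nonsmooth training.** Limit theorems for nonsmooth SGD and Adam usually give differential inclusions (Bianchi et al., 2022; Xiao et al., 2024). These discard the noise and can have many solutions, so they do not identify the trajectories at two batch sizes. The piecewise analytic description of networks follows Lee et al. (2020).

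**Equations with irregular coefficients.** Solving from almost every initial point goes back to DiPerna and Lions (1989), and Bouchut (2001) treats deterministic second-order equations with forces of bounded variation. The closest stochastic result we know is by Champagnat and Jabin (2018). They observe that kinetic equations preserve bounded densities even under degenerate noise, and deduce strong well-posedness for $H^1$ diffusion and $W^{1,1}$ drift. Both classes exclude jumps across a hypersurface. Leobacher and Szölgyenyi (2018) allow such jumps in the drift only.

Several of our tools are classical. Volume preservation by shears is familiar from Hamiltonian Monte Carlo (Neal, 2011). Removing a driver by a change of variables is due to Doss (1977) and Sussmann (1978). Our exclusion of tangencies and small sets adapts Bulinskaya (1961) and Aizenman (1978). Using a switching function as a clock is an idea of Hénon (1982).

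## 4 The SDE for Adam on Nonsmooth Networks

### 4.1 Warm-Up: A Single ReLU

For intuition, take the loss $w_k\,\mathrm{ReLU}(\theta)$ with centered weights. RMSprop performs a random walk with steps of order $\eta$ until $\theta<0$, and then freezes. It stops at distance of order $\eta$ from the kink. The law of this distance depends on the whole noise distribution, and hence on the batch size. A second kink nearby can amplify this dependence.

Adam instead reaches the kink with a continuous velocity. If that velocity is nonzero, Adam passes through and coasts a macroscopic distance, and the details of the last step do not matter.

The danger in a real network is that Adam might reach a kink tangentially, or cross infinitely often in finite time. To exclude this, view one step as two moves. The first updates $(m,u)$ at fixed $\theta$, and the second updates $\theta$ at fixed $(m,u)$. Each is a shear composed with a linear contraction. So one step multiplies volume in $\mathcal X$ by exactly
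$$\big(\beta_1\beta_2(1-\eta\lambda)\big)^d,$$
however discontinuous $G$ is. Over $T/\eta^2$ steps the total factor has a positive limit. Trajectories therefore cannot concentrate near the kinks.

### 4.2 SDE Approximation

**Definition 4.1 (Adam equation).** Let $\gamma_i(t)=1-e^{-c_i(t_0+t)}$. Given a continuous driver $(Y,Q)$, the state $x(t)=(\theta,m,u)(t)$ follows
$$d\theta=-\Big(\lambda_0\theta+\frac{m/\gamma_1}{\sqrt{u/\gamma_2}+\epsilon_0}\Big)dt,$$
$$dm=-c_1m\,dt+c_1G(\theta)\,dY,\qquad du=-c_2u\,dt+c_2\operatorname{diag}\!\big(G(\theta)\,dQ\,G(\theta)^\top\big).$$
With the driver (1) and Itô integrals, we call this the *Adam SDE*.

For $\lambda_0=0$ it is the SDE of Malladi et al., with $u$ multiplied by $\sigma_0^2$. Appendix A defines solutions for other drivers. A solution *blows up* if its path over some bounded time interval is not relatively compact in $\mathcal X$. The SDE is *non-explosive* if blow-up has probability zero from almost every initial state.

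**Theorem 4.2 (Well-posedness).** Let $G$ be piecewise smooth. For almost every $x_0$, the Adam SDE has a pathwise unique strong solution up to blow-up. On compact time intervals, $\theta(t)$ meets $S$ finitely often, always transversally and outside $S_0$. The SDE is non-explosive if, for some $K$ and all $j,\theta$,
$$\bar g_j(\theta)^2\le K\big(1+\|\theta\|^2+\Sigma_{jj}(\theta)\big),\qquad \Sigma_{jj}(\theta)\le Ke^{K\|\theta\|^2}. \tag{2}$$

In particular, conventions such as the value of $\mathrm{ReLU}'(0)$ do not affect the solution. Condition (2) follows from the assumptions of Malladi et al. It also holds for networks of any depth with polynomially growing gradients and bounded coordinate-wise signal-to-noise ratios.

In the next two theorems, $G$ is piecewise smooth, the stream is i.i.d., the SDE is non-explosive, and $T$ is fixed.

**Theorem 4.3 (Total variation).** If $x_0=x(0)$ has a density and is independent of the noise, then
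$$\max_{k\le T/\eta^2}d_{\rm TV}\big(x_k,\,x(k\eta^2)\big)\longrightarrow0 .$$

The noise may be discrete and of low rank, so this does not come from any smoothing by the noise.

**Theorem 4.4 (Rate).** For almost every $x_0$, Adam and the SDE can be coupled so that
$$\max_{k\le T/\eta^2}\|\theta_k-\theta(k\eta^2)\|=\begin{cases}O_P(\eta)&\text{if the } z_k\text{ are Gaussian},\\ O_P(\eta^{1/2})&\text{in general}.\end{cases}$$

*Proof sketch.* Since $\theta(t)$ is $C^1$, the equation can be solved separately for each driver, until the first non-transversal contact with $S$. The volume identity bounds the average time spent within $\delta$ of a kink by $O(\delta)$. A tangential trajectory spends much longer there, so such trajectories form a null set. The same identity expresses the density of $x_k$ through the time-reversed algorithm, whose convergence gives Theorem 4.3.

Theorem 4.4 needs another idea. If two paths share their noise and cross a kink a time $\delta$ apart, their momenta typically separate by $\sqrt\delta$. A direct comparison thus loses a square root at every crossing. We instead share the noise in a state-dependent clock in which both paths cross each kink simultaneously. Full proofs are in Appendices A–C.

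## 5 Square Root Scaling Rule

**Definition 5.1.** For an integer $\kappa=\kappa(\eta)\ge1$, the *large-batch run* $x'_k$ starts at the same state $x_0$. It uses the averages of $\kappa$ consecutive weights $w_k$, with
$$\eta'=\sqrt\kappa\,\eta,\qquad 1-\beta_i'=\kappa(1-\beta_i),\qquad\epsilon'=\epsilon/\sqrt\kappa,\qquad\lambda'=\sqrt\kappa\,\lambda .$$

This is the rule of Malladi et al., with weight decay scaled as in Compagnoni et al. (2025). Both runs see the same data in the same order.

**Theorem 5.2 (Validity of the scaling rule).** Let $\kappa\eta^2\to0$. Suppose a deterministic stream converges to $(Y,Q)$, and the second component of the large-batch driver converges locally uniformly to a continuous $Q'$. The following are equivalent.

- (a) $Q'=Q$ on $[0,T]$.
- (b) For every piecewise smooth $G$, and almost every $x_0$ whose solution does not blow up by time $T$, we have $\max_{k\le T/\eta^2}\|x_k-x'_{\lfloor k/\kappa\rfloor}\|\to0$.
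- (c) For every piecewise smooth $G$, and every initial density under which blow-up by time $T$ has probability zero, we have $\max_{k\le T/\eta^2}d_{\rm TV}(x_k,x'_{\lfloor k/\kappa\rfloor})\to0$.

*Proof.* The rule preserves $c_1,c_2,\epsilon_0,\lambda_0$. Each large-batch increment $\Delta'$ is a sum of $\kappa$ increments $\Delta_k$, so the limit $Y$ is unchanged. Under (a), both runs have the same limiting equation, and Theorem A.1 gives (b) and (c).

If (a) fails, choose $a\in\mathbb R^n$ with $q=a^\top(Q-Q')a\not\equiv0$ on $[0,T]$. Take $d=1$ and $G\equiv a^\top$, for which nothing blows up. The difference $D=u-u'$ of the two limits solves $D+c_2\int_0^\cdot D=c_2q$. It is therefore independent of $x_0$ and nonzero at some time $t$. No probability law is invariant under a nonzero shift, so (b) and (c) fail. The parameter paths differ too, because $m(t)=m'(t)\ne0$ for almost every $x_0$. ∎

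The difference $Q'-Q$ collects the cross products between batches that were merged. Condition (a) is thus a form of the requirement that noise dominate signal, stated for a single data order.

**Corollary 5.3.** In the setting of Theorems 4.3 and 4.4, let $\kappa\eta^2\to0$. Then the limit in (b) holds in probability, and the limit in (c) holds. For almost every $x_0$, the two parameter paths can also be coupled within $O_P((\kappa\eta^2)^{1/4})$, or $O_P((\kappa\eta^2)^{1/2})$ for Gaussian noise.

*Proof.* The merged stream is i.i.d. with the same $p,\Gamma,\sigma_0$, and its fourth moments stay bounded. So the two drivers converge jointly in law to the same path (1). Apply Theorem 5.2 on a Skorokhod representation and average. For the rate, glue the two couplings of Theorem 4.4 along the SDE solution. ∎

## 6 Failure of the Scaling Rule for RMSprop

We use RMSprop as defined by Malladi et al., with $\epsilon=0$:
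$$\theta_{k+1}=\theta_k-\eta g_k/\sqrt{v_k},\qquad v_{k+1}=\beta v_k+(1-\beta)g_k^2 .$$
Its rule is $\eta'=\sqrt\kappa\,\eta$ and $1-\beta'=\kappa(1-\beta)$. We take $1-\beta=\eta^2$ and $\sigma_0=1$.

**Theorem 6.1.** For every $\delta>0$ there are an integer $\kappa$, a constant $c>0$, three continuous piecewise linear losses on $\mathbb R^2$, an i.i.d. stream, and a nonempty open set of initial states $(\theta_0,u_0)$ with the following properties. The noise is symmetric and has all moments. For every such initial state and all small $\eta$,
$$\mathbb P\big(\|\theta_{\lfloor1/\eta^2\rfloor}\|\ge c\big)\ge1-\delta,\qquad \mathbb P\big(\|\theta'_{\lfloor1/(\kappa\eta^2)\rfloor}\|\le\eta/c\big)\ge1-\delta .$$

The small-batch run escapes from the origin, while the large-batch run is stuck there with all gradients zero. The runs share $\bar g$, $\Sigma$ and all constants of the RMSprop SDE, so no process determined by these data approximates both. Adam obeys the scaling rule on the same problem, since $G$ is bounded and (2) holds. The proof is in Appendix D.

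## 7 Conclusion

The Adam SDE and its scaling rule extend to piecewise smooth networks and arbitrary bounded test functions. Momentum makes this possible, and the extension is false for RMSprop. Two questions remain open. The first is whether the results hold from $m_0=v_0=0$ with only $\theta_0$ random. The second is whether there are rates in expectation or in total variation, since our rates hold in probability and their constants depend on the network.

## References

- Aizenman, M. (1978). A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$. *Duke Math. J.* 45.
- Bianchi, P., Hachem, W., Schechtman, S. (2022). Convergence of constant step stochastic gradient descent for non-smooth non-convex functions. *Set-Valued Var. Anal.* 30.
- Bierstone, E., Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* 178.
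- Bouchut, F. (2001). Renormalized solutions to the Vlasov equation with coefficients of bounded variation. *Arch. Ration. Mech. Anal.* 157.
- Bulinskaya, E. V. (1961). On the mean number of crossings of a level by a stationary Gaussian process. *Theory Probab. Appl.* 6.
- Callisti, L., Romito, M., Triggiano, F. (2025). Effective continuous equations for adaptive SGD: a stochastic analysis view. arXiv:2509.21614.
- Champagnat, N., Jabin, P.-E. (2018). Strong solutions to stochastic differential equations with rough coefficients. *Ann. Probab.* 46.
- Compagnoni, E. M., et al. (2025). Adaptive methods through the lens of SDEs: theoretical insights on the role of noise. *ICLR*.
- Dang, X., Wen, K., Malladi, S. (2026). The best optimizer depends on batch size. arXiv:2610.08975.
- DiPerna, R., Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98.
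- Doss, H. (1977). Liens entre équations différentielles stochastiques et ordinaires. *Ann. Inst. H. Poincaré B* 13.
- Hénon, M. (1982). On the numerical computation of Poincaré maps. *Physica D* 5.
- Kingma, D., Ba, J. (2015). Adam: a method for stochastic optimization. *ICLR*.
- Lee, W., Yu, H., Rival, X., Yang, H. (2020). On correctness of automatic differentiation for non-differentiable functions. *NeurIPS*.
- Leobacher, G., Szölgyenyi, M. (2018). Convergence of the Euler–Maruyama method for multidimensional SDEs with discontinuous drift and degenerate diffusion coefficient. *Numer. Math.* 138.
- Li, Q., Tai, C., E, W. (2019). Stochastic modified equations and dynamics of stochastic gradient algorithms I. *JMLR* 20.
- Li, Z., Malladi, S., Arora, S. (2021). On the validity of modeling SGD with stochastic differential equations. *NeurIPS*.
- Malladi, S., Lyu, K., Panigrahi, A., Arora, S. (2022). On the SDEs and scaling rules for adaptive gradient algorithms. *NeurIPS*.
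- Nadirashvili, N. (1997). Nonuniqueness in the martingale problem and the Dirichlet problem for uniformly elliptic operators. *Ann. Scuola Norm. Sup. Pisa* 24.
- Neal, R. (2011). MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo*.
- Nyström, K. (2026). Fokker–Planck analysis and invariant laws for a continuous-time stochastic model inspired by Adam. arXiv:2604.00840.
- Sussmann, H. (1978). On the gap between deterministic and stochastic ordinary differential equations. *Ann. Probab.* 6.
- Wang, X., Aitchison, L. (2024). Batch size invariant Adam. arXiv:2402.18824.
- Xiao, N., Hu, X., Liu, X., Toh, K.-C. (2024). Adam-family methods for nonsmooth optimization with convergence guarantees. *JMLR* 25.

## Appendix A. Approximation Theorem for Momentum Methods

Everything in this appendix is deterministic, apart from the initial state. Let $\mathcal Y$ be an open subset of a Euclidean space, and let $x=(\theta,y)\in\mathcal X=\mathbb R^d\times\mathcal Y$. Consider the scheme
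$$y_{k+1}=(I-h\Lambda)y_k+F(\theta_k)(Z^h_{k+1}-Z^h_k),\qquad\theta_{k+1}=(1-\lambda_0h)\theta_k+hV^h_k(y_{k+1}), \tag{3}$$
stopped if it leaves $\mathcal X$. We assume:

- $\Lambda$ is a fixed matrix, and $F$ is matrix-valued and piecewise smooth.
- $Z^h_k-Z(t_k)\to0$ uniformly on bounded time intervals, for a continuous path $Z$.
- The $V^h_k$ are continuous, and $V_k^h(y)-V(t_k,y)\to0$ locally uniformly in time and $y$. The limit $V$ is continuous, and locally Lipschitz in $y$ uniformly on bounded time intervals.

For small $h$ the scheme can be run backward, by solving first for $\theta_k$ and then for $y_k$. Its limiting equation is
$$\dot\theta=b(t,x):=V(t,y)-\lambda_0\theta,\qquad dy=-\Lambda y\,dt+F(\theta)\,dZ. \tag{4}$$

Adam is the case $y=(m,u)$, $Z=(Y,Q)$, $\Lambda=\operatorname{diag}(c_1I,c_2I)$ and
$$F(\theta)(Y,Q)=\big(c_1GY,\ c_2\operatorname{diag}(GQG^\top)\big),\qquad V=-\frac{m/\gamma_1}{\sqrt{u/\gamma_2}+\epsilon_0}.$$
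For Adam, $V^h_k-V(t_k,\cdot)=O(h)$ locally uniformly. The form (3) also includes SGD with momentum, and any continuous learning rate schedule can be absorbed into $V$.

Call $(t,x)$ *good* if $\theta\notin S$, or if $\theta\in S\setminus S_0$ and $\nabla\phi(\theta)\cdot b(t,x)\ne0$. The good points form an open set. A continuous path of good points with $\dot\theta=b$ meets $S$ at isolated times, called *crossings*. Between crossings, $F(\theta(t))$ is $C^1$ up to the endpoints, so $\int F(\theta)\,dZ$ is defined by integration by parts. If the path satisfies (4), we call it a *regular solution*.

**Theorem A.1.** Each $x_0$ with $\theta_0\notin S$ has a unique maximal regular solution $x(t)=\Phi_t(x_0)$, defined for $0\le t<\tau(x_0)$. Moreover:

1. For almost every $x_0$, either $\tau=\infty$ or the solution blows up at $\tau$.
2. If $T<\tau(x_0)$, then $\max_{t_k\le T}\|x_k-x(t_k)\|\to0$.
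3. If $x_0$ has a density and $\tau>T$ almost surely, then $\max_{t_k\le T}d_{\rm TV}(x_k,x(t_k))\to0$, and the law of $x(t)$ is continuous in total variation on $[0,T]$.

We set $\tau=0$ when $\theta_0\in S$.

### A.1 Convergence Along Regular Solutions

**Lemma A.2.** Let $F$ be $C^2$ on an open set $U$. In $U\times\mathcal Y$, equation (4) has unique local solutions in both time directions, depending continuously on the initial time, the initial state and $Z$. Let $x(\cdot)$ be such a solution on a compact interval $I$. If $t_{k(h)}\to s\in I$ and $x_{k(h)}\to x(s)$, then the scheme run forward and backward from index $k(h)$ converges to $x(\cdot)$ uniformly on $I$.

*Proof.* Put $\xi=(\theta,\tilde y)$ with $\tilde y=y-F(\theta)Z(t)$. Integration by parts turns (4) into
$$\dot\xi=H(t,\xi):=\big(b,\ -\Lambda y-DF(\theta)[b]\,Z(t)\big). \tag{5}$$
The field $H$ is continuous and locally Lipschitz in $\xi$, which gives the first claim.

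For the scheme, put $\tilde y_k=y_k-F(\theta_k)Z^h_k$. Then
$$\tilde y_{k+1}-\tilde y_k=-h\Lambda y_k-\big(F(\theta_{k+1})-F(\theta_k)\big)Z^h_{k+1}.$$
The increments of $Z^h$ tend to zero uniformly. So if $x_k$ or $x_{k+1}$ lies in a fixed compact neighborhood of the solution, then $\theta_{k+1}-\theta_k=O(h)$ and $y_{k+1}-y_k=o(1)$. Hence $\xi_{k+1}-\xi_k=h\,(H(t_j,\xi_j)+o(1))$ uniformly, for both $j=k$ and $j=k+1$. The discrete Gronwall inequality applies in either direction. ∎

At a good point of $S$, a regular solution must enter the side toward which $b$ points. It then solves the smooth equation with the corresponding $F^\pm$. Conversely, the solution of that smooth equation enters that side. This proves existence and uniqueness of the maximal regular solution.

**Lemma A.3.** Let $t<\tau(x_0)$.

- (i) The scheme started at $x_0$ converges to $x(\cdot)$ uniformly on $[0,t]$.
- (ii) If $\theta(t)\notin S$ and $t_{k(h)}\to t$, the scheme run backward from $x_{k(h)}=x(t)$ ends at a point tending to $x_0$.
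- (iii) The set $\{(x_0,Z):\tau>t\}$ is open, and the solution on $[0,t]$ depends continuously on $(x_0,Z)$ there.

*Proof.* There are finitely many crossings, and Lemma A.2 applies away from them. It suffices to pass one crossing time $s$, where we may assume $\nabla\phi\cdot b>0$. Let $x^\pm$ solve the smooth equations with $F^\pm$ through $(s,x(s))$. Choose $\delta,c>0$ so that on $[s-\delta,s+\delta]$ both stay in the chart and satisfy $\nabla\phi\cdot b\ge c$. Then $x=x^-$ before $s$ and $x=x^+$ after $s$. For small $h$, every step taken near these paths increases $\phi$ by at least $ch/2$, whichever value of $F$ it uses.

Assume convergence at time $s-\delta$, and let $k_*$ be the first later index with $\phi(\theta_{k_*})\ge0$. Up to $k_*$, the scheme equals the $F^-$ scheme. By Lemma A.2, $t_{k_*}\to s$ and $x_{k_*}\to x(s)$. Hence $x_{k_*+1}\to x(s)$ and $\phi(\theta_{k_*+1})>0$. The $F^+$ scheme started there converges to $x^+$. It keeps increasing $\phi$, so it equals the true scheme up to time $s+\delta$. This proves (i).

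For (ii), exchange the two sides. A backward step computes $\theta_k$ before it uses $F$. So at the first index with $\phi\le0$, the true scheme and the $F^+$ scheme have the same $\theta$ and differ by $o(1)$ in $y$. From there the $F^-$ scheme applies.

For (iii), repeat the proof of (i) with an exact solution for perturbed data in place of the scheme. ∎

This proves part 2 of Theorem A.1, and the measurability needed below.

### A.2 Volume

Let $\Phi_k^h$ be the map $x_0\mapsto x_k$. For Borel $f$ and invertible $B$, the map $(\theta,y)\mapsto(\theta,By+f(\theta))$ is a bijection with Borel inverse. By Fubini's theorem it multiplies Lebesgue measure by $|\det B|$. The same holds with $\theta$ and $y$ exchanged. So $\Phi^h_k$ is injective on its domain and multiplies measure by
$$J^h_k=\big(\det(I-h\Lambda)(1-\lambda_0h)^d\big)^k\longrightarrow J_t=e^{-t(\operatorname{tr}\Lambda+d\lambda_0)}\qquad\text{as }t_k\to t.$$
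For open $A$, Lemma A.3(i) gives $\mathbf 1_A(\Phi_t)\le\liminf\mathbf 1_A(\Phi^h_k)$ on $\{\tau>t\}$. Fatou's lemma and outer regularity then give, for every Borel $A$,
$$\big|\{x_0:\tau>t,\ \Phi_t(x_0)\in A\}\big|\le J_t^{-1}|A|. \tag{6}$$

### A.3 Proof of Theorem A.1, Part 1

Fix $T$ and a compact $\mathcal K\subset\mathcal X$. It suffices to show that the initial states with $0<\tau\le T$ and $x([0,\tau))\subset\mathcal K$ form a null set. For $A\subset\mathbb R^d$, define the occupation time
$$L_A(x_0)=\big|\{t<\tau\wedge T:\ x(t)\in\mathcal K,\ \theta(t)\in A\}\big|.$$
By (6),
$$\int L_A(x_0)\,dx_0\le C|A|. \tag{7}$$

For the initial states in question, $\|\dot\theta\|$ is bounded by a constant $M$, so the limit $\theta(\tau)$ exists. If $\theta(\tau)\notin S$, then (5) shows that $x(t)$ converges and the solution extends, a contradiction. Two cases remain.

*Case 1: $\theta(\tau)\in S_0$.* For $r>0$, cover $S_0$ by balls $B_i$ of radii $r_i\le r$ with $\sum r_i^{d-1}\le r$. Put $\Psi_r=\sum_i(M/r_i)L_{2B_i}$. If $\theta(\tau)\in B_i$ and $r\le M\tau$, the path spends time at least $r_i/M$ in $2B_i$. So $\liminf_{r\to0}\Psi_r\ge1$ in this case. But (7) gives $\int\Psi_r\le C'r$. By Fatou's lemma, this case is null.

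*Case 2: $\theta(\tau)\in S\setminus S_0$.* Cover $S\setminus S_0$ by countably many charts. Take them small enough that $\phi$ and $F^\pm$ have bounded $C^2$ norms and that $A_\delta=\{\theta\in U:|\phi|\le\delta\}$ has measure $O(\delta)$. Fix a chart containing $\theta(\tau)$, and put $q(t)=\phi(\theta(t))$. We claim that $\dot q(t)\to0$ as $t\uparrow\tau$.

Consider the subintervals of $(\tau-\delta,\tau)$ with no crossing in their interior. By (5) and the continuity of $Z$, the oscillation of $x$ on such intervals tends to zero uniformly as $\delta\to0$. So does the oscillation of $\dot q=\nabla\phi\cdot b$.

If there are finitely many crossings, $x(t)$ therefore converges. By maximality its limit is not good, so $\dot q\to0$. If there are infinitely many, Rolle's theorem gives a zero of $\dot q$ between any two consecutive ones. The oscillation bound again gives $\dot q\to0$.

Thus $q(t)=o(\tau-t)$, and so $\delta^{-1}L_{A_\delta}(x_0)\to\infty$. By (7), $\int\delta^{-1}L_{A_\delta}$ stays bounded. By Fatou's lemma, this case is null too. ∎

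### A.4 Proof of Theorem A.1, Part 3

Let $t_{k}\to t\le T$, with $k=k(h)$. For an integrable $\rho_0\ge0$, let $\rho^h$ be the density of its image under $\Phi^h_k$. Let $\rho$ be the density of the image of $\rho_0\mathbf 1_{\tau>t}$ under $\Phi_t$, which exists by (6). We show that
$$\int(\rho-\rho^h)_+\to0. \tag{8}$$
Both image maps are $L^1$ contractions, so we may assume that $\rho_0$ is continuous.

The open set $D=\{\tau>t,\ \theta(t)\notin S\}$ has full measure in $\{\tau>t\}$, by (6). By Lemma A.3(ii), $\Phi_t$ is injective on $D$. So (6) shows that, almost everywhere, $\rho$ vanishes outside $\Phi_t(D)$ and $\rho\le J_t^{-1}\rho_0\circ\Phi_t^{-1}$ on it. For every $x\in\Phi_t(D)$, Lemma A.3(ii) also gives
$$\rho^h(x)=(J_k^h)^{-1}\rho_0\big((\Phi_k^h)^{-1}x\big)\longrightarrow J_t^{-1}\rho_0(\Phi_t^{-1}x).$$
Dominated convergence proves (8).

Under the hypothesis of part 3, $\rho$ has mass one, so (8) is convergence in total variation. It holds whenever $t_{k(h)}\to t$. On a compact interval, convergence along all such sequences implies that the limit is continuous and the convergence is uniform. ∎

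## Appendix B. Adam SDE Proof

**Proof of Theorem 4.2.** Apply Theorem A.1 to each path of the driver (1). By Fubini's theorem, for almost every $x_0$ the regular solution almost surely exists up to blow-up. It is adapted, because its restriction to $[0,t]$ depends only on the driver up to time $t$.

Along an adapted path of good points, $F(\theta(t))$ has locally finite variation. Integration by parts then identifies its Itô integral with the pathwise integral. So the regular solution is a strong solution. Conversely, any Itô solution is regular until it first leaves the open set of good points, and equals $x(\cdot)$ until then. By continuity it cannot leave before $\tau$. This proves pathwise uniqueness.

Now assume (2), and fix $T$ and such an $x_0$. Put
$$R_j=m_j/\sqrt{u_j},\qquad r_j=\sigma_0^2\Sigma_{jj}/u_j,\qquad \Theta(t)=\sup_{s\le t}\|\theta(s)\|^2 .$$
The equation for $\theta$ gives $\Theta(t)\le C(1+\int_0^t\|R\|^2)$. The equation for $u$ gives
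$$u_j(0)e^{-c_2T}\le u_j(t)\le u_j(0)+\sigma_0^2Ke^{K\Theta(t)} .$$
Since $d\log u_j=c_2(r_j-1)\,dt$, it follows that $\int_0^tr_j\le C(1+\Theta(t))$. By Itô's formula, the drift of $R_j^2$ is
$$2c_1R_j\frac{\bar g_j}{\sqrt{u_j}}+(c_2-2c_1-c_2r_j)R_j^2+c_1^2r_j\le C\big(1+R_j^2+\Theta+r_j\big).$$

Let $\zeta$ be the first time that $\|R\|\ge M$. Up to $\zeta\wedge T$, the path stays in a compact subset of $\mathcal X$. The bounds above give
$$\mathbb E\|R(t\wedge\zeta)\|^2\le C+C\int_0^t\mathbb E\|R(s\wedge\zeta)\|^2ds,$$
with $C$ independent of $M$. By Gronwall's inequality, $\mathbb P(\zeta\le T)\le C'/M^2$. Letting $M\to\infty$ excludes blow-up. ∎

**Proof of Theorem 4.3.** By Skorokhod's theorem, realize the drivers so that they converge almost surely to (1), with $x_0$ independent of them. Theorem A.1, part 3, applies conditionally on the drivers. The distance between two mixtures is at most the mean of the conditional distances. Bounded convergence finishes the proof. ∎

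## Appendix C. Proof of the Rate

Write the Adam SDE as $dx=\mathsf b(t,x)\,dt+\mathsf s(\theta)\,dW$. Fix $x_0$ such that its solution is almost surely regular for all time, with $\theta(0),\theta(T)\notin S$. By Theorem 4.2, (6) and Fubini's theorem, almost every $x_0$ qualifies.

### C.1 Stability in Law

**Lemma C.1.** For each $h$, let $\hat x$ be a continuous adapted process in $\mathcal X$ with $\hat x(0)=x_0$ and
$$d\hat x=\big(\mathsf b(t,\hat x)+(e(t),0)\big)dt+\mathsf s(\hat\theta)\,dW,$$
where $e$ is a right-continuous adapted perturbation of the $\theta$ equation. Suppose that $\sup_{t\le T}\|e\|\to0$ in probability and $\int_0^T\|e\|^2=O_P(\varepsilon^2)$, where $\varepsilon\to0$. Then $\hat x$ can be coupled with the SDE solution so that $\sup_{t\le T}\|\hat\theta-\theta\|=O_P(\varepsilon)$.

*Proof.* *Step 1: a clock near one path.* Fix a continuous path $x^*$ of good points that starts at $x_0$, satisfies $\dot\theta^*=b(t,x^*)$, and has crossings $0<r_1<\dots<r_N<T$. Scale the chart functions so that $\frac d{dt}\phi_j(\theta^*)=1$ at $r_j$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$, and supported in $(-2,2)$. Define
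$$\psi(t,\theta)=t+\sum_j\chi\Big(\frac{t-r_j}{\delta}\Big)\big(\phi_j(\theta)-(t-r_j)\big),\qquad a(t,x)=\partial_t\psi+\nabla_\theta\psi\cdot b .$$
Along $x^*$ and on the support of its cutoff, the factor $\phi_j(\theta)-(t-r_j)$ is $o(\delta)$, and its time derivative is $o(1)$, as $\delta\to0$. So we can fix a small $\delta$, and then $\varrho>0$, such that on the compact tube $\{(t,x):t\le T,\ \|x-x^*(t)\|\le\varrho\}$:

- $a\in[\frac12,2]$, $|\psi-t|\le\delta/4$ and $\psi\in[0,T]$, with $\psi=t$ near $t=0$ and $t=T$;
- if $|t-r_j|\le\delta$, then $\theta$ lies in the $j$-th chart and $\psi=r_j+\phi_j(\theta)$;
- if $|t-r_j|\ge\delta/2$ for all $j$, then $\theta\notin S$.

In the tube, the kinks are thus exactly the level sets $\psi=r_j$. Put $r_0=0$ and $r_{N+1}=T$. On each slab $\{r_j<\psi<r_{j+1}\}$ of the tube, consider
$$(1,\mathsf b)/a\qquad\text{and}\qquad(0,\mathsf s)/\sqrt a .$$
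Using $G^\pm$, these extend to locally Lipschitz functions on the closed slab. They are Lipschitz there by compactness. Extend them to bounded Lipschitz functions $A_j,B_j$ of $\xi=(t,x)$ on the whole space. The equation
$$d\xi=A_j(\xi)\,dr+B_j(\xi)\,d\tilde W\quad\text{for }r\in(r_j,r_{j+1}),\qquad\xi(0)=(0,x_0), \tag{9}$$
is discontinuous only in its time variable $r$. It has a unique strong solution and a unique law.

*Step 2: a coupling near that path.* Let $\zeta\le T$ be the first time that $\|\hat x-x^*\|\ge\varrho$ or $|\nabla_\theta\psi\cdot e|>\frac14$, with $\zeta=T$ if neither occurs. Before $\zeta$, the clock $\hat r(t)=\psi(t,\hat\theta(t))$ has speed $\hat a=a+\nabla_\theta\psi\cdot e\in[\frac14,3]$. Continue it at speed $\hat a=1$ afterward, and let $\hat t$ be its inverse. By Lévy's characterization, $\tilde W(r)=\int_0^{\hat t(r)}\sqrt{\hat a}\,dW$ is a Wiener process.

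Up to $\hat r(\zeta)$, the process $\hat\xi=(\hat t,\hat x\circ\hat t)$ solves (9) with both coefficients perturbed by $O(\|e\circ\hat t\|)$. Let $\xi$ solve (9) with the same $\tilde W$. Stop when $\int\|e\|^2$ reaches $M^2\varepsilon^2$. The inequalities of Doob and Gronwall bound the stopped value of $\mathbb E\sup\|\hat\xi-\xi\|^2$ by $CM^2\varepsilon^2$. Since $M$ is arbitrary,
$$\sup_{r\le\hat r(\zeta)}\|\hat\xi-\xi\|=O_P(\varepsilon). \tag{10}$$

The same construction with $e=0$ attaches to the SDE solution $x$ a solution of (9), which agrees with the time change of $(t,x(t))$ until it exits the tube. Glue the two constructions along $\xi$.

Work on the event $\|x-x^*\|_\infty<\varrho/2$. By (10), each $t\le\zeta$ has a partner $t'\le T$ with $|t-t'|+\|\hat x(t)-x(t')\|=O_P(\varepsilon)$, uniformly in $t$. Since $x$ is uniformly continuous, $\sup_{t\le\zeta}\|\hat x-x\|\to0$ in probability. Hence, on this event, $\zeta<T$ has vanishing probability. Since $\theta$ is Lipschitz, we obtain on this event
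$$\|\hat x-x\|_\infty\to0\ \text{ in probability},\qquad\|\hat\theta-\theta\|_\infty=O_P(\varepsilon). \tag{11}$$

*Step 3: combining the couplings.* The law $\mu$ of $x$ is carried by paths $x^*$ as in Step 1. Around each, take an open ball of radius below $\varrho/2$ with $\mu$-null boundary. Extract a countable subcover and make it disjoint. This gives sets $E_i$ with null boundaries and total mass one, each with a coupling $\pi_i^h$ from Step 2. By (11), $\pi_i^h(E_i\times E_i)\to\mu(E_i)$.

The marginals of $\sum_i\pi^h_i|_{E_i\times E_i}$ are dominated by the laws of $\hat x$ and $x$. Complete this measure to a coupling using the normalized product of the leftover marginals. For every $I$, (11) gives
$$\lim_{M\to\infty}\limsup_{h\to0}\mathbb P\big(\|\hat\theta-\theta\|_\infty>M\varepsilon\big)\le\sum_{i>I}\mu(E_i).$$
Let $I\to\infty$. ∎

### C.2 Proof of Theorem 4.4

Take the block length $\ell=h$ for Gaussian noise, and $\ell=h\lceil h^{-1/2}\rceil$ otherwise. Let $x_{(j)}$ be the iterate at time $j\ell$. We build a process close to Adam that satisfies Lemma C.1 with $\varepsilon=\sqrt\ell$.

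*Coupling the drivers.* We use the following theorem of Bonis (2020). For i.i.d. centered vectors with identity covariance, the normalized sum of $N$ terms is within $CN^{-1/2}$ of the standard Gaussian in quadratic Wasserstein distance. The constant depends only on the dimension and a bound on the fourth moment.

Apply it on the range of $\Gamma$, independently in each block, and fill in the blocks by Brownian bridges. This gives a Wiener process $W$, and a driver $Z$ as in (1), whose $Y$-increment over each block differs from that of $Y^h$ by $O(h)$ in mean square. For Gaussian noise, match these increments exactly. In both cases, the block increments $\delta_j$ of $Z^h-Z$ are independent and satisfy
$$\|\mathbb E\delta_j\|\le C\ell h,\qquad\mathbb E\|\delta_j\|^2\le C\ell^2. \tag{12}$$
Use the filtration generated by $W$ and the weights of completed blocks. The process $W$ is a Wiener process in this filtration.

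*The auxiliary process.* Let $\hat\theta$ be linear on each block, with $\hat\theta(0)=\theta_0$ and $\hat\theta((j+1)\ell)=\theta_{(j)}+\ell\,b(0,x_0)$. The delay makes it adapted. Let $\hat y$ solve $d\hat y=-\Lambda\hat y\,dt+F(\hat\theta)\,dZ$ from $y_0$. Then $\hat x=(\hat\theta,\hat y)$ has the form required by Lemma C.1, with $e=\dot{\hat\theta}-b(t,\hat x)$.

On a Skorokhod representation, Adam converges almost surely to a regular solution, by Theorem A.1. In particular its iterates stay in a compact subset of $\mathcal X$ with probability arbitrarily close to one, and $\max_k\|\theta_k-\hat\theta(t_k)\|=O_P(\ell)$.

On that representation, $\phi(\theta_{(j)})$ moves monotonically by at least $c\ell$ per block near each crossing. So for any fixed $C$, only boundedly many $\theta_{(j)}$ lie within $C\ell$ of $S$. Near all other $\theta_{(j)}$, the derivative of $F$ is uniformly bounded. Writing $\bar F(t)=F(\theta_{(\lfloor t/\ell\rfloor)})$, we obtain
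$$\int_0^T\Big(\|F(\theta_{\lfloor t/h\rfloor})-\bar F\|^2+\|F(\hat\theta)-\bar F\|^2\Big)dt=O_P(\ell). \tag{13}$$
The left side is a function of the iterates alone, so (13) also holds under our coupling.

*Bounding $e$.* At block endpoints,
$$\sum_kF(\theta_k)\Delta Z_k^h-\int F(\hat\theta)\,dZ=\sum_k\big(F(\theta_k)-\bar F(t_k)\big)\Delta Z^h_k+\sum_jF(\theta_{(j)})\delta_j+\int\big(\bar F-F(\hat\theta)\big)dZ,$$
where $\Delta Z^h_k=Z^h_{k+1}-Z^h_k$ has mean and second moment $O(h)$. Decompose the three terms in the step filtration, the block filtration and the continuous filtration, respectively. By (12), (13) and Cauchy–Schwarz, each has drift $O_P(\sqrt\ell)$ and predictable quadratic variation $O_P(\ell)$. By Lenglart's inequality, each is uniformly $O_P(\sqrt\ell)$.

Let $\omega_j$ be the sum of the oscillations of $y_k$ and $\hat y$ on block $j$, with $\omega_{-1}=0$. After localization to a compact set, Doob's inequality gives $\mathbb E\omega_j^2\le C\ell$. Hence $\ell\sum_j\omega_j^2=O_P(\ell)$. Also $\max_j\omega_j\to0$ in probability, since Adam has a continuous limit and the localized $\hat y$ has bounded coefficients. Gronwall's inequality now gives
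$$\max_j\|y_{(j)}-\hat y(j\ell)\|=O_P(\sqrt\ell).$$

On block $j\ge1$, the velocity $\dot{\hat\theta}$ is the average of $b(t_{k+1},x_{k+1})+O(h)$ over block $j-1$. On block $0$ it is $b(0,x_0)$. As $b$ is locally Lipschitz in $(t,x)$, on block $j$ we have
$$\|e\|\le O_P(1)\big(\sqrt\ell+\omega_{j-1}+\omega_j\big),$$
uniformly in $j$. Lemma C.1 therefore applies with $\varepsilon=\sqrt\ell$. Gluing its coupling to the joint law of Adam and $\hat x$ proves the theorem. ∎

## Appendix D. RMSprop Counterexample

Let $K=\kappa^{1/4}$ and $(a_1,a_2)=-\theta$. Take the losses
$$f_0=-\mathrm{ReLU}\big(\min(a_2,\ a_1-Ka_2)\big),\qquad f_1=\mathrm{ReLU}(\theta_1),\qquad f_2=\mathrm{ReLU}(\theta_2),$$
with weights $w=(1,z_1/\eta,z_2/\eta)$. Here $z_2$ is standard Gaussian. Independently, $z_1$ is $\mathcal N(0,\kappa)$ with probability $1/\kappa$ and zero otherwise. At ties, backpropagation picks either branch. The initial states are $\theta_0\in(0,R^2)^2$ and $u_0\in(1,2)^2$, for a small $R$. Constants $C$ below are universal.

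Let $h'\in\{h,\kappa h\}$ be the time step of a run. In scaled variables,
$$\theta_{k+1}=\theta_k-G(\theta_k)\Delta_k/\sqrt{u_k},\qquad u_{k+1}=(1-h')u_k+(G(\theta_k)\Delta_k)^2 .$$
Up to time $1$ we have $u\ge\frac14$ and $u\le3+o_P(1)$. So we may clip the multipliers $s_k=u_k^{-1/2}$ to $[\frac12,2]$, which changes the run with probability $o(1)$.

While some coordinate is positive, $\nabla f_0=0$. During this phase each coordinate $j$ is a martingale, stopped when it becomes nonpositive. Its steps have the form $s_k\ell_j\sqrt N\,\mathcal N(0,1)$, with $s_k$ predictable and:

| Run | Coordinate 1 | Coordinate 2 |
|---|---|---|
| Small batch | $\ell_1=\sqrt{\kappa h}$, $N\sim\mathrm{Bernoulli}(1/\kappa)$ | $\ell_2=\sqrt h$, $N=1$ |
| Large batch | $\ell_1=\sqrt{\kappa h}$, $N\sim\mathrm{Binomial}(\kappa,1/\kappa)$ | $\ell_2=\sqrt{\kappa h}$, $N=1$ |

In all four cases $\mathbb E[N^3\mid N\ge1]\le8$. Say that coordinate $j$ *dies* if its walk is stopped by time $\frac12$. Let $\ell_jD_j$ be the negative part of the stopped walk at that time.

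**Lemma D.1.** On the event that coordinate $j$ dies, $D_j$ has a density bounded by $C(1+x)^{-4}$. The coordinate fails to die with probability at most $R+16R^2+o(1)$.

*Proof.* Drop the index $j$ and measure lengths in units of $\ell$. For $i\ge1$, let $\nu_i$ be the expected number of steps with $N\ge1$ taken from $(i-1,i]$. The process $\min(\theta_k,i)$ is a supermartingale. Each such step lowers its mean by at least $c_0=\mathbb E(\mathcal N(0,1)/2-1)_+>0$. Hence $c_0\nu_i\le i+\mathbb ED$.

Given $N\ge1$, a step has density at most $C(1+|x|)^{-6}$. So the density of $D$ on the event of death is at most
$$C\sum_{i\ge1}(i+\mathbb ED)(i+x)^{-6}\le C(1+\mathbb ED)(1+x)^{-4}.$$
This gives $(\mathbb ED)^2\le\mathbb ED^2\le C(1+\mathbb ED)$. Since there are finitely many steps, $\mathbb ED$ is finite, and so $\mathbb ED\le C$. The first claim follows.

Return to the original units, and stop the walk on leaving $(0,R)$ or at time $\frac12$. Optional stopping bounds the probability of leaving upward by $(R^2+\ell\,\mathbb ED)/R=R+o(1)$. The expected largest squared step tends to zero, by the fourth moment bound. So the stopped walk has second moment at most $2R^2+o(1)$. Each step has conditional variance at least $h'/4$. The probability of remaining in $(0,R)$ until time $\frac12$ is therefore at most $16R^2+o(1)$. ∎

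**Proof of Theorem 6.1.** Choose $\kappa$ large and $R$ small. By Lemma D.1, in either run and for small $\eta$, with probability at least $1-\delta$ both coordinates die with $\kappa^{-1/8}<D_j<\kappa^{1/8}$, and the clipping has no effect. Work on this event.

In the large-batch run, $a_1/a_2=D_1/D_2<K$ once both coordinates have died. All three gradients vanish there. The run stays at that point, within $2\kappa^{5/8}\eta$ of the origin.

In the small-batch run, $a_1/a_2=\sqrt\kappa\,D_1/D_2>K$. The run is in the cone $\{a_2>0,\ a_1>Ka_2\}$, with $a_1\ge\sqrt h$. In this cone there is no noise, and each step is of one of two kinds:

- from $a_2\le a_1/(K+1)$, it increases $a_2$ by between $h/2$ and $2h$;
- from $a_2\ge a_1/(K+1)$, it increases $a_1$ by at least $h/2$ and decreases $a_2$ by at most $2Kh$.

Since $a_1$ never decreases and $a_1/(K+1)>2Kh$ for small $h$, neither kind leaves the cone. Both increase $(4K+1)a_1+a_2$ by at least $h/2$. At time $1$ this quantity is at least $\frac14-o(1)$. Because $a_2<a_1$, we get $a_1\ge1/(30K)$. The theorem follows with $c=1/(30\kappa)$. ∎
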